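Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# ON THE STORAGE NEEDED TO FIND EIGENVECTORS THROUGHOUT THE SPECTRUM WHILE SOLVING AN OPERATOR EQUATION IN HILBERT SPACE

**Abstract.** The conjugate gradient method can be made to deliver at every step, with relative error $\varepsilon$ and with no additional application of the operator, all Ritz vectors whose overlap with the initial residual is at least $\delta$. For $\delta\le1/4$ and $\varepsilon\le2^{-10}$, the number of stored vectors that is sufficient for this, and necessary in the worst case, has the order $\delta^{-2}\log(1/\varepsilon)/\log\log(1/\varepsilon)$. The bound depends neither on the operator nor on the number of steps, and it covers interior and embedded eigenvalues. For high accuracy we also find the order of the storage when the eigenvalues are sought in prescribed intervals. Arithmetic is exact and scalars are not counted. The lower bounds concern deterministic processes that build their vectors from the residual by linear combinations and applications of the operator.

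**1.** We study the equation

$$Ay=b \tag{1}$$

in a real Hilbert space. The operator $A$ is bounded, self-adjoint and positive-definite, and $m$, $M$ are the ends of its spectrum. Let $y_0$ be an initial approximation with residual $x_0=Ay_0-b\ne0$. By the *overlap* of a vector $z\neq0$ we mean $|(z,x_0)|/(\|z\|\,\|x_0\|)$.

G. A. Bessmertnykh $(^1)$ gave two processes that store a few vectors, solve (1), and at the same time find $m$, provided $x_0$ is represented near $m$. He also noted that under further restrictions $M$ can be found. This raises the question of how much of the spectral decomposition can be obtained along with the solution, and with what storage.

The conjugate gradient method $(^2)$ implicitly carries out the Lanczos process $(^3)$, so it yields approximate eigenvalues at no cost. To form the eigenvectors one ordinarily keeps all the residuals or repeats the computation. Stathopoulos and Orginos $(^4)$ keep a small window of vectors instead. They observed that it reproduces the lowest Ritz vectors down to a level depending on its size, and left the analysis open. Casulli, Kressner and Shao $(^5)$ compress the Krylov space by rational approximation and prove that little is lost. Both methods concern an end of the spectrum.

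Below it is shown that a fixed number of vectors suffices for *all* eigenvectors of overlap at least $\delta$, to a prescribed accuracy $\varepsilon$. The eigenvalues may lie anywhere, may be arbitrarily close together, and may be embedded in the continuous spectrum. Nothing about the spectrum is given to the process. The storage it uses is optimal up to an absolute factor, in the class of processes defined in item 2.

**2.** Put $v_0=x_0/\|x_0\|$, $\beta_0=0$, and define orthonormal vectors by

$$\beta_{l+1}v_{l+1}=(\alpha_l-A)v_l-\beta_lv_{l-1},\qquad \alpha_l=(Av_l,v_l),\quad \beta_{l+1}>0. \tag{2}$$

These are the normalized residuals of the conjugate gradient method, whose approximations to the solution of (1) require two more stored vectors. We have $v_l=p_l(A)v_0$, where the polynomials $p_l$ satisfy the same recurrence and $p_0=1$.

If the right side of (2) vanishes for $l=k-1$, then (1) is solved exactly and step $k$ is the last. In that case we put $v_k=0$ and define $p_k$ with $\beta_k=1$.

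Let $H_k$ be the span of $v_0,\dots,v_{k-1}$, and set

$$u_k(\sigma)=\sum_{l<k}p_l(\sigma)v_l .$$

The zeros $\theta_1<\dots<\theta_k$ of $p_k$ will be called the *nodes* of step $k$. They are the Ritz values of $A$ on $H_k$, and the $u_k(\theta_i)$ are the corresponding orthogonal Ritz vectors. Since $(u_k(\sigma),v_0)=1$, the overlap of $u_k(\sigma)$ is $1/\|u_k(\sigma)\|$. If $\ell_i$ are the Lagrange polynomials of the nodes and $w_i=\|u_k(\theta_i)\|^{-2}$, then, for complex $\sigma$ as well,

$$u_k(\sigma)=\sum_i\ell_i(\sigma)u_k(\theta_i),\qquad \|u_k(\sigma)\|^2=\sum_i\frac{|\ell_i(\sigma)|^2}{w_i},\qquad \sum_iw_i=1. \tag{3}$$

We use two classical separation properties (see $(^6)$, Chapter III). For $l<k$, a zero of $p_k$ lies between any two zeros of $p_l$. The closed segment between any two nodes contains a point of the spectrum.

A *process with storage $s$* starts from $W_0=\operatorname{span}\{x_0\}$. At step $k$ it chooses $w\in W_{k-1}$, computes $Aw$, and retains a subspace

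$$W_k\subset W_{k-1}+\operatorname{span}\{Aw\},\qquad \dim W_k\le s .$$

The coefficients of its linear combinations may be arbitrary functions of the inner products of all vectors formed so far. Arithmetic is exact, and neither the storage of scalars nor operations on them are counted. Restarts and changes of the recurrence are allowed.

We call the process *$(\delta,\varepsilon)$-accurate on a set $\Omega\subset\mathbb R$* if

$$\operatorname{dist}(z,W_k)\le\varepsilon\|z\| \tag{4}$$

for every $k$ and every Ritz vector $z$ of step $k$ that has overlap at least $\delta$ and Ritz value in $\Omega$. The letters $c,C,C_0,C_1$ denote positive absolute constants, which we do not try to optimize.

**Theorem 1.** *Let $0<\delta\le1/4$ and $0<\varepsilon\le2^{-10}$. The least storage $s$ of a process that is $(\delta,\varepsilon)$-accurate on $\mathbb R$ for all $A$ and $x_0$ satisfies*

$$\frac c{\delta^2}\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\le s\le\frac C{\delta^2}\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)} .$$

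When $\delta$ is very small, as for a random residual, one usually wants only a part of the spectrum. The factor $\delta^{-2}$ is then replaced by the size of that part. Let $r\ge1$ be an integer, assume

$$r\delta^2\le1/16,\qquad 0<\varepsilon\le(r\delta^2)^2, \tag{5}$$

and put

$$K=\log\frac1\varepsilon,\qquad L=\log\frac1{r\delta^2},\qquad S=\frac{rK}{\log(K/L)} .$$

Thus $L\ge\log16$ and $K\ge2L$.

**Theorem 2.** *Assume (5). Let the process be given a union $\Omega$ of at most $r$ intervals. Require it to be $(\delta,\varepsilon)$-accurate on $\Omega$ whenever $\Omega$ contains at most $r$ points of the spectrum. The least storage that suffices for every such $\Omega$ lies between $cS$ and $CS$.*

In both theorems the upper bound is attained by a process that applies $A$ only as in (2). It gives more than (4): an explicit vector $\tilde u_k(\sigma)\in W_k$ such that

$$\|\tilde u_k(\sigma)-u_k(\sigma)\|\le\varepsilon\|u_k(\sigma)\|\quad\text{whenever }\sigma\in\Omega,\ \|u_k(\sigma)\|\le1/\delta . \tag{6}$$

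To treat the theorems together, in Theorem 1 we put $\Omega=\mathbb R$ and $r=\lfloor1/(16\delta^2)\rfloor$. Then $1/32<r\delta^2\le1/16$. Hence (5) holds, and $S$ has the order $\delta^{-2}K/\log K$. The upper bounds are proved in items 3–5 and the lower bounds in item 6.

**3.** Accumulating vectors for several values of the spectral parameter, fixed in advance, is familiar from filter diagonalization $(^7)$ and from the solution of shifted systems $(^8)$. Here the relevant values are unknown. We therefore accumulate a piecewise polynomial function of $\sigma$, on a partition that is refined as the computation proceeds.

Fix an integer $n\ge1$ and numbers $\eta>0$, $\Gamma\ge1$. Put

$$J_k=\{\sigma\in\mathbb R:\ \|u_k(\sigma)\|\le\Gamma\}.$$

These sets decrease with $k$ and are compact for $k\ge2$. Call an interval $I$ *$l$-admissible* if one of the following holds:

(a) some polynomial $\tilde p$ of degree at most $n$ satisfies $|\tilde p-p_l|\le\eta|p_l|$ on $I$;

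(b) $\|u_{l+1}\|\le\eta\Gamma$ on $I$.

If only (b) holds, we put $\tilde p=0$. Subintervals of admissible intervals are admissible. Since the zeros of $p_l$ are simple, every point has a neighbourhood on which (a) holds.

After step $k$ the process holds $v_{k-1}$, $v_k$ and, for $k\ge2$, finitely many disjoint half-open intervals, called *cells*. Each cell carries a polynomial $Z(\sigma)$ of degree at most $n$ with vector coefficients, that is, $n+1$ vectors. At step 2 there is one bounded cell containing $J_2$, with $Z=u_2$. At step $k=l+1\ge3$ we do the following.

1) Bisect any cell that is not $l$-admissible, and repeat until all cells are $l$-admissible. The halves inherit $Z$.

2) Discard the cells that do not meet $J_k\cap\Omega$.

3) On each remaining cell replace $Z$ by $Z+\tilde p\,v_l$.

The bisection ends, by compactness. The decisions in 1) and 2) involve only scalars, so vectors are formed only for the cells that remain.

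**Lemma 1.** *For $k\ge2$, every $\sigma\in J_k\cap\Omega$ lies in a cell, and the polynomial of that cell satisfies $\|Z(\sigma)-u_k(\sigma)\|\le2\eta\Gamma$.*

*Proof.* Since the sets $J_k$ decrease, the cell containing $\sigma$ was never discarded. The errors made for different indices $l$ are orthogonal. The indices treated by (a) contribute at most $\eta^2\|u_k(\sigma)\|^2\le\eta^2\Gamma^2$ to the squared error. If $l^*$ is the last index treated by (b), all such indices together contribute at most $\|u_{l^*+1}(\sigma)\|^2\le\eta^2\Gamma^2$. ∎

Thus the error does not accumulate. It remains to show that the cells do not accumulate either.

**4.** Fix $k\ge2$. We first show that the nodes of step $k$ alone control all the bisections made up to that step. Call a segment $[\xi-\rho,\xi+\rho]$, $\rho>0$, *$B$-regular* if $\xi\in J_k$ and the numbers $q_i=\rho/(\theta_i-\xi)$ satisfy

$$|q_i|\le1,\qquad \Big|\sum_iq_i\Big|\le B,\qquad \sum_iq_i^2\le B .$$

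**Lemma 2.** *Let $B\ge3$, $n\ge C_0B$ and $\eta\ge(B/n)^{n/16}$. If $[\xi-\rho,\xi+\rho]$ is $B$-regular, then $[\xi-2\rho,\xi+2\rho]$ is $l$-admissible for every $l<k$.*

The proof rests on two elementary inequalities:

$$\log|1+w|\le\operatorname{Re}w+|w|^2/2\qquad(w\in\mathbb C), \tag{7}$$

$$\log|1+w|\ge\operatorname{Re}w-|w|^2\qquad\big(w\in[-\tfrac12,\tfrac12]\ \text{ or }\ w\in(1\pm i)\mathbb R\big). \tag{8}$$

The first follows from $|1+w|^2=1+2\operatorname{Re}w+|w|^2$. The real case of the second is standard. For $w=(1\pm i)x$ we have $|1+w|^2\ge1/2$, so the second derivative of $\log|1+w|$ in $x$ is at most 4 in modulus. Taylor's formula then gives (8).

*Proof of Lemma 2.* We regard all functions as functions of $\zeta=(\sigma-\xi)/\rho$. Write $n=BR^4$. By the choice of $C_0$, we may assume that $R$ exceeds any given absolute constant.

Order the zeros $\tau_j$ of $p_l$, and the zeros $1/q_j$ of $p_k$, by increasing modulus. The separation property gives $|\tau_{j+1}|\ge1/|q_j|$. Call a zero $\tau_j$ *near* if $|\tau_j|<4$, and *far* otherwise. There are at most $1+16B\le17B$ near zeros, and

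$$\sum_{\rm far}\tau_j^{-2}\le\tfrac1{16}+B\le2B .$$

Write

$$p_l=gF,\qquad F(\zeta)=\prod_{\rm far}(1-\zeta/\tau_j),\qquad \kappa=\sum_{\rm far}1/\tau_j ,$$

so that $\deg g\le17B$. By (7) and (8),

$$-2B|\zeta|^2\le\log|F(\zeta)|+\kappa\operatorname{Re}\zeta\le2B|\zeta|^2 . \tag{9}$$

The right inequality holds everywhere. The left one holds on $[-2,2]$ and on the lines $(1\pm i)\mathbb R$.

Suppose first that $|\kappa|\le BR^3$. Then (9) gives

$$\frac{\max_{|\zeta|=2R}|F|}{\min_{[-2,2]}|F|}\le\exp\big(2BR^4+8BR^2+2BR^3+8B\big)\le e^{3n}.$$

Let $\tilde F$ be the Taylor polynomial of $F$ at $0$ of degree $\lfloor n/2\rfloor$. By Cauchy's estimates, on $[-2,2]$,

$$|\tilde F-F|\le2R^{-n/2}e^{3n}|F|\le R^{-n/4}|F|\le\eta|F| .$$

The polynomial $g\tilde F$ has degree at most $17B+n/2\le n$, so (a) holds.

Suppose now that $|\kappa|>BR^3$. Put $\zeta^*=R^2(i-\operatorname{sign}\kappa)$, and let $\zeta\in[-2,2]$. Apply (3) at step $l$, and use $u_{l+1}=u_l+p_lv_l$. This shows that $\|u_{l+1}\|^2$ is a combination, with positive coefficients, of squares $|f|^2$, where $f$ is $p_l$ or $p_l$ with one linear factor removed.

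For each such $f$, every near factor satisfies $|\zeta-\tau_j|\le6\le|\zeta^*-\tau_j|$. The product of the far factors satisfies (9), with $\kappa$ changed by at most $1/4$. Therefore

$$\|u_{l+1}(\zeta)\|\le\exp\big(-|\kappa|(R^2-2)+CBR^4\big)\,\|u_{l+1}(\zeta^*)\| .$$

On the other hand, the Lagrange polynomials of step $k$ are $\ell_j(\zeta)=\ell_j(0)\prod_{i\ne j}(1-q_i\zeta)$. Regularity, (3) and (7) give

$$\|u_{l+1}(\zeta^*)\|\le\|u_k(\zeta^*)\|\le\Gamma\exp\big((B+1)R^2+BR^4\big).$$

Combining the two estimates, we get $\|u_{l+1}(\zeta)\|\le e^{-nR/2}\Gamma\le R^{-n/4}\Gamma\le\eta\Gamma$. So (b) holds. ∎

Under the hypotheses of Lemma 2, *a $B$-regular segment meets at most six cells of step $k$*. Indeed, a cell of length at most $\rho$ that meets the segment lies in the doubled segment, and so has never been bisected. Hence either the initial cell is still undivided, or every cell meeting the segment is longer than $\rho/2$.

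**5.** We now cover $J_k$ by regular segments. The nodes divide the line into $k+1$ closed *gaps*, two of them unbounded. With the gap from $\theta_j$ to $\theta_{j+1}$ we associate

$$D=\Gamma\sqrt{w_j+w_{j+1}},\qquad B_D=2+2\log2D ,$$

where $w_0=w_{k+1}=0$. By (3),

$$\sum_{\rm gaps}D^2=2\Gamma^2. \tag{10}$$

A *half-gap* is a closed half of a bounded gap, or an entire unbounded gap. Let $d(\sigma)$ be the distance from $\sigma$ to the nearest node.

**Lemma 3.** *If a half-gap meets $J_k$, then $D\ge1$. The points of $J_k$ in the half-gap, other than the node, can be covered by one $B_D$-regular segment. They can also be covered by at most $B_D^2+2$ segments that are 3-regular.*

*Proof.* If the node belongs to $J_k$, then $D\ge1$ by the definition of $w_i$. Let $\xi\in J_k$ be any other point of the half-gap, and put $d=d(\xi)$ and $q_i=d/(\theta_i-\xi)$. By symmetry we may assume that $\xi=\theta_j+d$. A prime will mean that the indices $j$ and $j+1$ are omitted. The function $G(\sigma)=\sum'\log|\sigma-\theta_i|$ is concave on the gap.

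In a bounded gap write $\xi=(1-t)\theta_j+t\theta_{j+1}$, with $t\le1/2$. By (3) and the Cauchy–Schwarz inequality,

$$D\ge\ell_j(\xi)+\ell_{j+1}(\xi)=(1-t)e^{G(\xi)-G(\theta_j)}+te^{G(\xi)-G(\theta_{j+1})}. \tag{11}$$

The right side is at least 1, by the convexity of the exponential and the concavity of $G$. This is the lemma of Erdős and Turán $(^9)$, and it gives $D\ge1$.

The first term of (11) gives $G(\xi)-G(\xi-d)\le\log2D$. With $a=t/(1-t)\le1$, concavity and the second term give

$$G(\xi)-G(\xi+d)\le a\log(D/t)=a\log D+a\log(1+1/a)\le\log2D .$$

In an unbounded gap $G$ is increasing and $1\le e^{G(\xi)-G(\theta_j)}=\ell_j(\xi)\le D$, so the same conclusions hold.

We have shown that $\prod'(1\pm q_i)\ge1/(2D)$ for both signs. In particular $\prod'(1-q_i^2)\ge1/(4D^2)$. It follows that

$$\Big|{\sum}'q_i\Big|\le\log2D,\qquad {\sum}'q_i^2\le2\log2D, \tag{12}$$

$${\sum}'\frac{q_i^2}{1-|q_i|}\le8D^2,\qquad \frac1{1-|q_i|}\le8D^2\quad(i\ne j,j+1). \tag{13}$$

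For (13) we used $1-|q|\ge(1-q^2)/2$ and $\sum' q_i^2/(1-q_i^2)\le\prod'(1-q_i^2)^{-1}$.

By (12), the segment with centre $\xi$ and radius $d(\xi)$ is $B_D$-regular. Take for $\xi$ the point $\xi_1$ of $J_k$ in the half-gap that is farthest from the node. This gives the first covering.

For the second covering, note that the segment with centre $\xi$ and radius $d(\xi)/B_D$ is 1-regular. Having chosen $\xi_i$, let $\xi_{i+1}$ be the farthest point of $J_k$ in the half-gap for which $d(\xi_{i+1})\le(1-1/B_D)\,d(\xi_i)$, if there is one. Use the 1-regular segments with these centres as long as $d(\xi_i)>d(\xi_1)/(9D^2)$. Since $\log(9D^2)\le B_D$, at most $B_D^2+1$ segments are used.

Suppose that points other than the node remain uncovered, and let $\xi$ be the next point of the sequence. They are all covered by the segment with centre $\xi$ and radius $\rho=d(\xi)\le d(\xi_1)/(9D^2)$. Write $\xi=\xi_1+x\,d(\xi_1)$ with $|x|\le1$, and let $q_i$ be the numbers belonging to $\xi_1$. For $i\ne j,j+1$,

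$$\frac{d(\xi_1)}{\theta_i-\xi}=\frac{q_i}{1-xq_i}=q_i+\frac{xq_i^2}{1-xq_i}.$$

By (12) and (13), the sum of these numbers is at most $9D^2$ in modulus, and the sum of their squares is at most $64D^4$. After multiplying them by $\rho/d(\xi_1)$ and restoring the omitted indices, we see that the last segment is 3-regular. ∎

*Proof of the upper bounds in Theorems 1 and 2.* Take

$$B=4L,\qquad \eta=\varepsilon^2,\qquad n=\big\lceil C_1K/\log(K/L)\big\rceil,\qquad C_1=\max(64,4C_0).$$

Since $x/\log x\ge\sqrt x$ for $x>1$, we have $n/B\ge\frac14C_1\sqrt{K/L}$. Hence $n\ge C_0B$ and $\frac n{16}\log\frac nB\ge2K$, so Lemma 2 applies.

For $D\ge1$ we have $B_D^2\le CD$. By the second covering, the points of $J_k$ in a gap lie in at most $CD$ cells. By (10), for any $\Omega$ and at every step,

$$\text{the number of cells is at most }C\Gamma^2. \tag{14}$$

Let $\Gamma=1/\delta$. In Theorem 1, (14) gives at most $Cr$ cells.

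In Theorem 2, a bounded gap meeting $\Omega$ contains either an endpoint of one of the intervals or a point of the spectrum lying in $\Omega$. So at most $8r$ gaps meet $\Omega$. A gap with $1\le D\le e^L$ has $B_D\le B$, and by the first covering it contributes at most 14 cells. By (10), the gaps with $D>e^L$ contribute in all at most

$$C\sum_{D>e^L}D\le Ce^{-L}\cdot2\delta^{-2}=2Cr$$

cells. Again the number of cells is $O(r)$.

Lemma 1 bounds only the absolute error. To obtain (6), we run further copies of the construction on the same vectors $v_l$. These copies use the whole line in place of $\Omega$, and all values $\Gamma=2^{-j}\sqrt r\ge1$, $j=0,1,\dots$ By (14), they have at most $Cr$ cells together.

Let $\sigma$ be as in (6). Use the copy with the least $\Gamma\ge\|u_k(\sigma)\|$, and put $\tilde u_k(\sigma)=Z(\sigma)$. We have $\|u_k(\sigma)\|\ge1$, $1/\delta=e^{L/2}\sqrt r$ and $e^{L/2}\ge4$. Therefore $\Gamma\le e^{L/2}\|u_k(\sigma)\|$. By Lemma 1, the relative error is at most $2\varepsilon^2e^{L/2}\le\varepsilon$. For $k=1$ the vector $u_1=v_0$ is itself stored. The total storage is at most $2+Cr(n+1)=O(S)$. ∎

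**6.** The lower bounds hold in a stronger form, in which the process is granted $t$ additional applications of the operator.

**Theorem 3.** *Assume (5), and let $t\ge0$ be an integer. There is a union $\Omega$ of $r$ intervals with the following property. Suppose a process with storage $s$ satisfies the accuracy requirement (4) on $\Omega$, with $W_{k+t}$ in place of $W_k$, for all positive-definite matrices having at most $r$ eigenvalues in $\Omega$ and all $x_0$. Then $s(t+1)\ge cS$.*

*Proof.* Let $N\ge1$, $\Lambda=L/4$ and $X=\sinh^2(\Lambda/2N)$. Then $2\cosh\Lambda\le e^{L/2}$, and the Chebyshev polynomial $T_N$ satisfies $T_N(1+2X)=\cosh\Lambda$.

Let $\chi_0<\dots<\chi_N$ be the extremal points of $T_N(1-2\chi)$ on $[0,1]$, and let $h_i$ be their Lagrange polynomials. For $x>0$ the numbers $h_i(-x)$ alternate in sign, and their moduli increase with $x$. Hence the numbers $\omega_i=|h_i(-X)|/\cosh\Lambda$ have sum 1, and the vectors

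$$f(x)=\big(h_i(-x)/\sqrt{\omega_i}\big)_{i=0}^N$$

satisfy $\|f(x)\|\le\cosh\Lambda$ for $0<x\le X$.

For a unit vector $q\in\mathbb R^{N+1}$ we have $(f(x),q)=Q(-x)$, where $\deg Q\le N$ and $\sum\omega_iQ(\chi_i)^2=1$. Thus $\max_{[0,1]}|Q|\ge1$. Chebyshev's inequality for the growth of a polynomial outside $[-X,0]$ gives

$$\sup_{0<x\le X}|(f(x),q)|\ge\frac1{T_N(1+2/X)}\ge\tanh^{2N}\frac\Lambda{4N}\ge\Big(1+\frac{16N}L\Big)^{-2N}=:\gamma. \tag{15}$$

We place $r$ small copies of this configuration along the axis. Put $\nu=r(N+1)$ and divide $\mathbb R^\nu$ into $r$ coordinate blocks. For small $\tau>0$, let $\Theta$ be the diagonal matrix with entries $j+\tau\chi_i$, where $1\le j\le r$ and $0\le i\le N$. Let $x_0$ have the coordinates $\sqrt{\omega_i/r}$, and put

$$\Omega=\bigcup_{j=1}^r\,[\,j-\tau X,\ j).$$

Apply (2) and (3) to $\Theta$ and $x_0$, with $k=\nu$ and $\sigma=j-\tau x\in\Omega$. As $\tau\to0$, the Lagrange polynomials of the $j$-th cluster of nodes, evaluated at $\sigma$, tend to $h_i(-x)$. Those of any other cluster are $O(\tau)$, because they have $N+1$ factors $O(\tau)$ in the numerator and $N$ factors of order $\tau$ in the denominator. Consequently, uniformly in $x$,

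$$u_\nu(\sigma)\to\sqrt r\,f(x),\quad\text{placed in the $j$-th block}. \tag{16}$$

Write $v=v_{\nu-1}$. The recurrence gives $(\Theta-\sigma)u_\nu(\sigma)=a(\sigma)v$ for a scalar $a(\sigma)$, and $a(\sigma)\to0$ uniformly by (16).

Adjoin one more coordinate vector $e_*$ and set

$$A_\sigma=\begin{pmatrix}\Theta&-v/4\\-v^{T}/4&\alpha\end{pmatrix},\qquad \alpha=\sigma+\tfrac1{16}\big((\Theta-\sigma)^{-1}v,v\big).$$

For small $\tau$ we have $\sigma\ge3/4$ and $(\Theta-\sigma)^{-1}\ge-2I$. The Schur complement of $\Theta$ is then at least $\frac34-\frac2{16}-\frac1{16}>0$, so $A_\sigma$ is positive-definite. By interlacing, each interval of $\Omega$ contains at most one of its eigenvalues.

The vector $z=u_\nu(\sigma)+4a(\sigma)e_*$ satisfies $A_\sigma z=\sigma z$. It is a Ritz vector of step $\nu+1$, since $H_{\nu+1}$ is the whole space. For small $\tau$ its overlap is at least $\delta$, because $(z,x_0)=1$ and $\|z\|\le2\sqrt r\cosh\Lambda\le1/\delta$.

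The first $\nu$ applications of the operator by any process are to vectors of $H_\nu=\mathbb R^\nu$, so their results do not depend on $\sigma$. The same is therefore true of $W_\nu$ and of the vector $w$ chosen at step $\nu+1$. Let $A'$ be $A_\sigma$ with $\alpha$ replaced by 0, and put

$$V_0=W_\nu+\operatorname{span}\{A'w,e_*\},\qquad V=V_0+A'V_0+\dots+(A')^tV_0 .$$

The range of $A_\sigma-A'$ lies in $\operatorname{span}\{e_*\}$. Hence $W_{\nu+1+t}\subset V$ for every $\sigma$. The space $V$ does not depend on $\sigma$, and $\dim V\le(s+2)(t+1)$.

Suppose that $(s+2)(t+1)\le\nu/2$. The orthogonal projector $P$ onto $V^\perp\subset\mathbb R^\nu$ has trace at least $\nu/2$. Its compression to some block therefore has an eigenvalue at least $1/2$. If $q$ is the corresponding unit eigenvector, then $\|Pf\|\ge|(f,q)|/\sqrt2$ for all $f$ in that block.

Choose $\sigma$ next to this cluster, using (15). By (16), if $\tau$ is small enough (independently of the process), we obtain

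$$\operatorname{dist}(z,W_{\nu+1+t})\ge\frac{\gamma}{2\cosh\Lambda}\|z\|\ge e^{-L/2}\Big(1+\frac{16N}L\Big)^{-2N}\|z\|. \tag{17}$$

Now take the largest $N$ for which $2N\log(1+16N/L)<3K/4$. The value $N=1$ qualifies, since $K\ge2L\ge2\log16$. As $L/2\le K/4$, the right side of (17) exceeds $\varepsilon\|z\|$. An accurate process must therefore have $(s+2)(t+1)>r(N+1)/2$.

By the maximality of $N$, either $N+1\ge K$ or $N+1\ge3K/\big(8\log(1+16K/L)\big)$. In both cases $N+1\ge cK/\log(K/L)$. ∎

With $t=0$, this completes the proofs of Theorems 1 and 2.

**7.** We turn from Ritz vectors to the eigenvectors of $A$ itself. Let $\Sigma_\delta$ be the set of eigenvalues for which the projection of $v_0$ on the eigenspace has norm at least $\delta$. It has at most $\delta^{-2}$ points. In this item $J_k$ is taken with $\Gamma=1/\delta$.

**Theorem 4.** *Run the process constructed for Theorem 1. Let $\lambda\in\Sigma_\delta$, and let $\varphi$ be the normalized projection of $v_0$ on its eigenspace. At every step,*

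$$\operatorname{dist}(\varphi,W_k)\le\operatorname{dist}(\varphi,H_k)+\varepsilon .$$

*If (2) does not terminate, the sets $J_k$ decrease to $\Sigma_\delta$. In that case let $U$ be a closed bounded interval with $U\cap\Sigma_\delta=\{\lambda\}$, and let $\sigma_k$ minimize $\sum_{l<k}p_l(\sigma)^2$ on $U$. Then*

$$\sigma_k\to\lambda,\qquad \limsup_{k\to\infty}\ \sin\angle\big(\tilde u_k(\sigma_k),\varphi\big)\le\varepsilon .$$

Thus a subspace of fixed dimension approximates all these eigenvectors as well as the entire Krylov space does, up to $\varepsilon$. The eigenvalue need not be isolated.

*Proof.* Since $(\varphi,v_l)=p_l(\lambda)(\varphi,v_0)$, the projection of $\varphi$ on $H_k$ is $(\varphi,v_0)u_k(\lambda)$. Its norm is at most 1. Hence $\lambda\in J_k$, and (6) gives the first assertion.

Conversely, let $\sigma$ belong to all $J_k$. Then $u_\infty(\sigma)=\sum_l p_l(\sigma)v_l$ converges, and by (2) it is an eigenvector with overlap at least $\delta$. So $\bigcap J_k=\Sigma_\delta$. Since $\sigma_k\in J_k\cap U$, compactness gives $\sigma_k\to\lambda$.

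The vector $\varphi$ lies in the closed span of the $v_l$, so it is a multiple of $u_\infty(\lambda)$. The vectors $u_k(\sigma_k)$ converge to $u_\infty(\lambda)$ in each coordinate, and

$$\|u_k(\sigma_k)\|\le\|u_k(\lambda)\|\le\|u_\infty(\lambda)\|.$$

They therefore converge in norm, and it remains to apply (6). ∎

**8.** At the ends of the spectrum, which were the subject of $(^1)$, no cells are needed and the constants can be made explicit. We treat the lower end; the upper end is symmetric.

Let $\mu_l$ be the least zero of $p_l$. Let $\tilde p_l$ be the Taylor polynomial of $p_l$ at $\mu_l$ of degree $n\ge1$, with $\tilde p_0=1$. The process keeps the $n+1$ vector coefficients of

$$Z_k(\sigma)=\sum_{l<k}\tilde p_l(\sigma)v_l .$$

**Theorem 5.** *If the lowest Ritz vector $z_k=u_k(\mu_k)$ has overlap at least $1/\cosh\Lambda$, where $0<\Lambda\le2n$, then*

$$\|Z_k(\mu_k)-z_k\|\le\Big(\frac{e\Lambda}{2n}\Big)^{2n}\|z_k\| .$$

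*For fixed $\delta\le1/4$ and $\varepsilon\to0$, the least storage that ensures (4), for all $A$ and $x_0$, for the lowest Ritz vectors of overlap at least $\delta$ is*

$$\Big(\frac12+o(1)\Big)\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)} .$$

For example, with overlap $10^{-3}$, 21 accumulated vectors give a relative error below $10^{-11}$, for every operator and every $k$.

*Proof.* Only the indices $n<l<k$ produce an error. Fix such an $l$, and let $\theta_i$ and $\ell_i$ refer to step $l$. The polynomial $p_l(\mu_l-x)$ is a constant multiple of $xF(x)$, where

$$F(x)=\ell_1(\mu_l-x)=\prod_{i\ge2}\Big(1+\frac x{\theta_i-\theta_1}\Big).$$

The coefficients of $F$ are nonnegative and $F(0)=1$. So at $x=\mu_l-\mu_k>0$ the relative error of $\tilde p_l$ is at most $R^{-n}F(Rx)$, for every $R\ge1$.

To the left of $\mu_l$, the polynomial $Q=\sum(-1)^{i-1}\ell_i$ equals $\sum|\ell_i|$. By (3), $Q(\mu_k)\le\|u_l(\mu_k)\|\le\cosh\Lambda$. Since $Q$ has degree $l-1$ and equals $\pm1$ alternately at $l$ nodes, it takes values in $[-1,1]$ only on $[\theta_1,\theta_l]$.

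Hence, with the branch of modulus greater than 1, the function

$$g(\zeta)=\log\big|Q+\sqrt{Q^2-1}\big|,\qquad Q=Q(\mu_l-\zeta^2),$$

is positive and harmonic for $\operatorname{Re}\zeta>0$. Harnack's inequality in the half-plane gives $g(\sqrt{Rx})\le\sqrt R\,g(\sqrt x)\le\sqrt R\,\Lambda$. Thus

$$F(Rx)\le Q(\mu_l-Rx)\le e^{\sqrt R\,\Lambda}.$$

Taking $\sqrt R=2n/\Lambda$ and summing the squared errors over $l$, we obtain the stated bound. The storage is $n+3$, which gives the asymptotic upper bound.

For the lower bound, use the construction of item 6 with $r=1$, $t=0$ and $N=s+1$. Then $\sigma$ is the lowest eigenvalue of $A_\sigma$. Also $\dim V\le\nu$, so $V^\perp$ is a nonzero subspace of the single block, and (17) holds. It gives

$$2N\log(1+16N/L)\ge K-L/2 .$$

For fixed $L$ this yields $s\ge(\frac12-o(1))K/\log K$. ∎
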